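# Inexact Augmented Lagrangian Methods for Semidefinite Programs: A Short Proof of Quadratic Growth and Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Ding and Zheng proved that the primal and dual iterates of the inexact augmented Lagrangian method (ALM) converge linearly on a semidefinite program (SDP) with a strictly complementary solution and a bounded primal solution set. Their proof uses subdifferential calculus for an eigenvalue penalty, bounded linear regularity, and the theory of the proximal point method. We prove their convergence theorem, and the two growth theorems behind it, from two elementary lemmas. The first rounds an approximate solution to an exact one. The second bounds the progress of an ALM step by evaluating its subproblem at a single trial point. The proof is self-contained and allows somewhat weaker conditions on the tolerances and penalty parameters.

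## 1 Introduction

Given $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ with adjoint $\mathcal A^*$, we study the pair of SDPs

$$
p^\star=\min_{X}\ \{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\in\mathbb S^n_+\},\tag{P}
$$

$$
d^\star=\max_{y,Z}\ \{\langle b,y\rangle:\ \mathcal A^*(y)+Z=C,\ Z\in\mathbb S^n_+\}.\tag{D}
$$

Their solution sets are denoted by $\Omega_{\rm P}$ and $\Omega_{\rm D}$.

The classical analysis of the ALM for (P) interprets its multiplier updates as a proximal point method (PPM) for (D), and therefore mainly yields rates for the multipliers. Liao, Ding and Zheng [1, Theorem 3] showed that under strict complementarity the primal iterates also approach $\Omega_{\rm P}$ linearly, provided this set is bounded. Their proof rests on growth estimates valid on every compact set [1, Theorems 1 and 2]. This paper gives a shorter proof of all three theorems.

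**Our contributions.** The theorems are those of [1], and the contribution is the argument. It uses only linear algebra, projections onto convex cones, and first-order optimality for convex quadratics.

Concerning the structure of the problem:

(a) One rounding lemma (Lemma 1) covers the primal and the dual, and both the indicator function and the exact penalty. The penalty threshold of [1] comes from shifting a matrix by a multiple of the identity.

Concerning the algorithm:

(a) One inequality (Lemma 2) replaces the reduction to the PPM and the convergence theory of that method. It gives the boundedness of the multipliers, their contraction, and the residual bounds.

(b) The argument needs only square-summable absolute tolerances and vanishing relative tolerances. The penalty parameters need not be monotone or bounded above, and $\mathcal A$ need not be surjective.

**Related works.** Two lines of research are relevant.

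**Error bounds for SDPs.** Error bounds with exponent $1/2$ under strict complementarity go back to Sturm [2]. Cui, Sun and Toh [3], Ding and Udell [4], and Liao, Ding and Zheng [1] estimate the distance to a face of $\mathbb S^n_+$ and then apply a linear regularity theorem such as that of [5]. The most elementary treatment we know is [4], which assumes a compact primal solution set. Ding, Lu and Yang [6] use the same scheme to prove quadratic growth of augmented Lagrangians, with applications to splitting methods. The case $\nu=0$ of our Lemma 1 is essentially contained in their Proposition 1. Explicit error bound constants are studied in [7].

The devices in our proof of Lemma 1 are also known. In particular, restoring feasibility by averaging with a Slater point is the idea behind the error bounds of Robinson [8] and Zhang [9].

**Convergence of the ALM.** The PPM analysis and the stopping criteria are due to Rockafellar [10, 11]. Luque [12] allowed nonunique solutions, and Cui, Sun and Toh [13] obtained rates for the KKT residuals. Our residual computation follows [10, 13].

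The variational formula (6) below is classical, and Rockafellar [14] identified the optimal value of the ALM subproblem with a Moreau envelope. Our trial point is an elementary substitute for that identity. Xu [15, Theorem 3] gave a direct one-step inequality that leads to sublinear ergodic rates. Lemma 2 is an inequality of this kind with an additional decrease term, which produces the linear rate. We have not seen this term obtained and used in this way before.

**Paper outline.** Section 2 records a few identities. Section 3 proves the growth theorems, Section 4 proves linear convergence, and Section 5 concludes. Appendix A treats the ALM applied to (D).

## 2 Preliminaries

All norms are Euclidean (Frobenius for matrices), and $\Pi$ denotes orthogonal projection. We write

$$
w=(y,Z),\qquad \mathcal K=\mathbb R^m\times\mathbb S^n_+,\qquad R(w)=C-\mathcal A^*(y)-Z .
$$

Let $\nu(X)=\max\{0,\lambda_{\max}(-X)\}$, which is the least $t\ge0$ with $X+tI\succeq0$. The function $\nu$ is convex and $1$-Lipschitz, and it vanishes on $\mathbb S^n_+$. Hence $\nu(X)\le\operatorname{dist}(X,\mathbb S^n_+)$.

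### 2.1 Strict complementarity and optimality gaps

The following assumption is in force throughout.

**Assumption 1 (Strong duality and strict complementarity).** We have $p^\star=d^\star$, and there are $\bar X\in\Omega_{\rm P}$ and $\bar w=(\bar y,\bar Z)\in\Omega_{\rm D}$ with

$$
\operatorname{range}\bar X=\ker\bar Z,\qquad\text{or equivalently}\qquad \operatorname{range}\bar Z=\ker\bar X. \tag{1}
$$

This is the hypothesis of [1]. There, $\bar X$ is required to lie in the relative interior of the normal cone of $-\mathbb S^n_+$ at $-\bar Z$. That cone consists of the positive semidefinite matrices with range contained in $\ker\bar Z$. Its relative interior consists of those with range equal to $\ker\bar Z$.

Substituting $C=\mathcal A^*(\bar y)+\bar Z$ and $b=\mathcal A(\bar X)$ gives, for all $X$ and $w$,

$$
\langle C,X\rangle-p^\star=\langle\bar Z,X\rangle+\langle\bar y,\mathcal A(X)-b\rangle, \tag{2a}
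$$

$$
d^\star-\langle b,y\rangle=\langle\bar X,Z\rangle+\langle\bar X,R(w)\rangle. \tag{2b}
$$

Thus a feasible $X$ is optimal exactly when $\langle\bar Z,X\rangle=0$, and a feasible $w$ is optimal exactly when $\langle\bar X,Z\rangle=0$.

### 2.2 Augmented Lagrangian functions

Put $G(X)=(b-\mathcal A(X),-X)$. The Lagrangian of (P) is

$$
L_0(X,w)=\langle C,X\rangle+\langle w,G(X)\rangle=\langle b,y\rangle+\langle X,R(w)\rangle .
$$

By (2b),

$$
p^\star-L_0(X,w)=\langle\bar X,Z\rangle+\langle\bar X-X,R(w)\rangle. \tag{3}
$$

For $r>0$, the augmented Lagrangian is

$$
L_r(X,w)=\langle C,X\rangle+\frac{\|w^+\|^2-\|w\|^2}{2r},\qquad\text{where } w^+=\Pi_{\mathcal K}\big(w+rG(X)\big). \tag{4}
$$

With $r$ and $w$ fixed, define

$$
\psi_X(v)=2r\big(p^\star-L_0(X,v)\big)+\|v-w\|^2. \tag{5}
$$

Writing $a=w+rG(X)$ and completing the square, we find

$$
\psi_X(v)=\|v-a\|^2-\|a\|^2+\|w\|^2+2r\big(p^\star-\langle C,X\rangle\big).
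$$

So $w^+=\Pi_{\mathcal K}(a)$ minimizes $\psi_X$ over $\mathcal K$. Since $\mathcal K$ is a cone, $\|a\|^2=\|w^+\|^2+\|a-w^+\|^2$, and therefore

$$
\min_{v\in\mathcal K}\psi_X(v)=\psi_X(w^+)=2r\big(p^\star-L_r(X,w)\big). \tag{6}
$$

## 3 Quadratic Growth in Primal and Dual SDPs

### 3.1 Growth and error bounds

**Theorem 1 (Primal growth).** *Let $\rho>\operatorname{tr}\bar Z$ and $\gamma>\|\bar y\|$, and set*

$$
F_{\rm P}(X)=\langle C,X\rangle-p^\star+\rho\,\nu(X)+\gamma\|\mathcal A(X)-b\| .
$$

*(a) For every bounded set $\mathcal U\subset\mathbb S^n$ there is $\kappa>0$ such that $F_{\rm P}(X)\ge\kappa\operatorname{dist}^2(X,\Omega_{\rm P})$ on $\mathcal U$.*

*(b) If $\Omega_{\rm P}$ is bounded, there is $\kappa'>0$ such that*

$$
F_{\rm P}(X)\ge\kappa'\min\{\operatorname{dist}^2(X,\Omega_{\rm P}),\ \operatorname{dist}(X,\Omega_{\rm P})\}\qquad\text{for all }X\in\mathbb S^n.
$$

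**Theorem 2 (Dual growth).** *Let $\rho>\operatorname{tr}\bar X$ and $\gamma>\|\bar X\|$, and set*

$$
F_{\rm D}(w)=d^\star-\langle b,y\rangle+\rho\,\nu(Z)+\gamma\|R(w)\| .
$$

*Both parts of Theorem 1 hold on $\mathbb R^m\times\mathbb S^n$, with $F_{\rm D}$ and $\Omega_{\rm D}$ in place of $F_{\rm P}$ and $\Omega_{\rm P}$.*

**Remark 1.** These statements contain [1, Theorems 1 and 2]. Part (a) is their bound for the exact penalty, with the same threshold on $\rho$. Their other two bounds replace $\rho\nu$ by the indicator function of $\mathbb S^n_+$ or by a multiple of $\operatorname{dist}(\cdot,\mathbb S^n_+)$. Both follow because $\rho\nu$ is at most the indicator function and at most $\rho\operatorname{dist}(\cdot,\mathbb S^n_+)$.

When the solution set is compact, [1] also allows $\mathcal U$ to be a sublevel set of the penalized objective within the affine constraint set. Such a set is bounded by part (b), so part (a) applies.

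### 3.2 Proofs of Theorems 1 and 2

Both theorems follow from one lemma. The idea is to treat complementarity as a linear matrix equation and to solve it together with the affine constraints.

**Lemma 1 (Rounding).** *Let $M:\mathbb E\to\mathbb F$ be an affine map between finite-dimensional Euclidean spaces. Let $S:\mathbb E\to\mathbb S^n$ be linear, let $Q\succeq0$, and put*

$$
\Omega=\{x\in\mathbb E:\ M(x)=0,\ S(x)\succeq0,\ \langle Q,S(x)\rangle=0\}.
$$

*Suppose that $\operatorname{range}S(\bar x)=\ker Q$ for some $\bar x\in\Omega$. Then for every bounded set $\mathcal U\subset\mathbb E$ there is $\kappa>0$ such that, for all $x\in\mathcal U$,*

$$
\kappa\operatorname{dist}^2(x,\Omega)\le\|M(x)\|^2+\langle Q,S(x)+\nu I\rangle+\nu^2,\qquad\text{where }\nu=\nu(S(x)). \tag{7}
$$

*Proof.* Let $W=S(x)+\nu I\succeq0$. The three terms on the right of (7) are nonnegative. Call their sum $\eta^2$, with $\eta\ge0$. All constants implicit in $O(\cdot)$ are uniform over $x\in\mathcal U$.

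We have

$$
\|QW\|^2\le\|Q^{1/2}\|^2\,\|Q^{1/2}W^{1/2}\|^2\,\|W^{1/2}\|^2=\operatorname{tr}Q\cdot\langle Q,W\rangle\cdot\operatorname{tr}W=O(\eta^2).
$$

Hence $QS(x)=QW-\nu Q$ has norm $O(\eta)$. Thus $x$ has residual $O(\eta)$ in the linear system

$$
M(x')=0,\qquad QS(x')=0,
$$

which is consistent because $\bar x$ solves it. Let $x'$ be the solution nearest to $x$. A linear map is bounded below on the orthogonal complement of its kernel, so $\|x-x'\|=O(\eta)$. Since $\nu(\cdot)$ is Lipschitz, also $\nu(S(x'))=O(\eta)$.

The symmetric matrices $S(x')$ and $S(\bar x)$ have range in $\ker Q$, so they vanish on $(\ker Q)^\perp$. On $\ker Q$ we have $S(\bar x)\succeq\sigma I$ for a fixed $\sigma>0$. Therefore $S(x')+tS(\bar x)\succeq0$ for $t=\nu(S(x'))/\sigma=O(\eta)$, and

$$
x''=\frac{x'+t\bar x}{1+t}\in\Omega .
$$

Finally, $\|x''-x'\|\le t\|x'-\bar x\|\le t\|x-\bar x\|=O(\eta)$. Hence $\operatorname{dist}(x,\Omega)=O(\eta)$. ∎

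By (1) and (2), the lemma applies to both solution sets, with the following data.

| $\Omega$ | $x$ | $M(x)$ | $S(x)$ | $Q$ | $\bar x$ |
|---|---|---|---|---|---|
| $\Omega_{\rm P}$ | $X$ | $\mathcal A(X)-b$ | $X$ | $\bar Z$ | $\bar X$ |
| $\Omega_{\rm D}$ | $w=(y,Z)$ | $R(w)$ | $Z$ | $\bar X$ | $\bar w$ |

*Proof of Theorems 1 and 2.* (a) By (2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
F_{\rm P}(X)&\ge(\gamma-\|\bar y\|)\|\mathcal A(X)-b\|+\langle\bar Z,X+\nu(X)I\rangle+(\rho-\operatorname{tr}\bar Z)\,\nu(X),\\
F_{\rm D}(w)&\ge(\gamma-\|\bar X\|)\|R(w)\|+\langle\bar X,Z+\nu(Z)I\rangle+(\rho-\operatorname{tr}\bar X)\,\nu(Z).
\end{aligned}
$$

On a bounded set, $\|M(x)\|^2=O(\|M(x)\|)$ and $\nu^2=O(\nu)$. So each right-hand side is at least a positive multiple of the right-hand side of (7).

(b) Let $(F,\Omega)$ be either pair. The function $F$ is convex and vanishes on $\Omega$. Let $\kappa'$ be the constant from (a) for the bounded set $\{x:\operatorname{dist}(x,\Omega)\le1\}$.

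It remains to consider $d=\operatorname{dist}(x,\Omega)>1$. With $x^\star=\Pi_\Omega(x)$, the point $x_1=x^\star+(x-x^\star)/d$ is at distance $1$ from $\Omega$. Convexity gives $\kappa'\le F(x_1)\le F(x)/d$. ∎

## 4 Augmented Lagrangian Methods for SDPs

### 4.1 The inexact method

Fix a starting point $w_0$ and penalty parameters with $\inf_k r_k>0$. At step $k$, the inexact ALM chooses an approximate minimizer $X_{k+1}$ of $L_{r_k}(\cdot,w_k)$. It then sets $w_{k+1}=\Pi_{\mathcal K}(w_k+r_kG(X_{k+1}))$, that is,

$$
y_{k+1}=y_k+r_k\big(b-\mathcal A(X_{k+1})\big),\qquad Z_{k+1}=\Pi_{\mathbb S^n_+}(Z_k-r_kX_{k+1}). \tag{8}
$$

Define the error $e_k\ge0$ by

$$
e_k^2=2r_k\Big(L_{r_k}(X_{k+1},w_k)-\inf_X L_{r_k}(X,w_k)\Big).
$$

We impose two stopping criteria, with nonnegative tolerances:

$$
e_k\le\epsilon_k,\qquad \textstyle\sum_k\epsilon_k^2<\infty, \tag{A}
$$

$$
e_k\le\delta_k\|w_{k+1}-w_k\|,\qquad\delta_k\to0. \tag{B}
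$$

Criteria (A′) and (B′) of [1] are the same inequalities with $\sum_k\epsilon_k<\infty$ and $\sum_k\delta_k<\infty$. They therefore imply (A) and (B).

### 4.2 Linear convergence of the primal and dual iterates

We measure the progress of a step using the convex quadratic

$$
\Phi(y,Z)=\langle\bar X,Z\rangle+\|R(y,Z)\|^2 .
$$

On $\mathcal K$ we have $\nu(Z)=0$, so there $\Phi$ is exactly the right-hand side of (7) for $\Omega_{\rm D}$. In particular, $\Phi\ge0$ on $\mathcal K$ and $\Phi=0$ on $\Omega_{\rm D}$.

**Lemma 2 (One step).** *Let $u_k$ be the minimizer over $\mathcal K$ of the strongly convex quadratic*

$$
\varphi_k(v)=2r_k\Phi(v)+\|v-w_k\|^2 ,
$$

*and let $\Delta_k=\varphi_k(u_k)\ge0$. Then*

$$
2r_k\big(p^\star-L_{r_k}(X_{k+1},w_k)\big)\ge\Delta_k-e_k^2, \tag{9}
$$

*and, for every $w^\star\in\Omega_{\rm D}$,*

$$
\|w_{k+1}-w^\star\|^2\le\|w_k-w^\star\|^2-\Delta_k+e_k^2. \tag{10}
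$$

*Proof.* Take $r=r_k$ and $w=w_k$ in (5), and consider the trial point

$$
\hat X=\bar X-2R(u_k).
$$

By (3), for $v=(y,Z)$,

$$
\psi_{\hat X}(v)=2r_k\big(\langle\bar X,Z\rangle+2\langle R(u_k),R(v)\rangle\big)+\|v-w_k\|^2 .
$$

This convex function has the same gradient at $u_k$ as $\varphi_k$. By first-order optimality, $u_k$ also minimizes $\psi_{\hat X}$ over $\mathcal K$. Hence (6) gives

$$
2r_k\big(p^\star-L_{r_k}(\hat X,w_k)\big)=\psi_{\hat X}(u_k)=\Delta_k+2r_k\|R(u_k)\|^2\ge\Delta_k .
$$

Since $L_{r_k}(X_{k+1},w_k)\le L_{r_k}(\hat X,w_k)+e_k^2/(2r_k)$, we obtain (9).

The function $\psi_{X_{k+1}}(v)$ is $\|v\|^2$ plus an affine function, and $w_{k+1}$ minimizes it over $\mathcal K$. Therefore

$$
\psi_{X_{k+1}}(w^\star)\ge\psi_{X_{k+1}}(w_{k+1})+\|w_{k+1}-w^\star\|^2 .
$$

By (3), the left side equals $\|w_k-w^\star\|^2$. By (6) and (9), $\psi_{X_{k+1}}(w_{k+1})\ge\Delta_k-e_k^2$. This proves (10). ∎

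We can now prove the main theorem, which contains [1, Theorem 3].

**Theorem 3 (Linear convergence).** *Let Assumption 1 hold, and let $(X_k,w_k)$ be generated by the inexact ALM under (A) and (B). Write $D_k=\operatorname{dist}(w_k,\Omega_{\rm D})$. There are constants $\kappa,c,\tau>0$ and an index $\hat k$ such that the following hold for all $k\ge\hat k$.*

*(a) (Dual iterates and KKT residuals) We have*

$$
D_{k+1}\le\mu_kD_k,\qquad\text{where }\ \mu_k=\Big(\frac1{1+2\kappa r_k}+16\delta_k^2\Big)^{1/2}\ \text{ and }\ \sup_{k\ge\hat k}\mu_k<1 .
$$

*Moreover,*

$$
\operatorname{dist}(X_{k+1},\mathbb S^n_+)\le\frac{4D_k}{r_k},\qquad
\|\mathcal A(X_{k+1})-b\|\le\frac{4D_k}{r_k},\qquad
\langle C,X_{k+1}\rangle-p^\star\le\frac{cD_k}{r_k}.
$$

*(b) (Primal iterates) If $\Omega_{\rm P}$ is bounded, then*

$$
\operatorname{dist}^2(X_{k+1},\Omega_{\rm P})\le\frac{\tau D_k}{r_k}.
$$

*Proof.* **1. Dual iterates.** By (10) and (A), $\|w_{k+1}-\bar w\|^2\le\|w_k-\bar w\|^2+\epsilon_k^2$. So there is $B>0$ with $\|w_k\|\le B$ for all $k$. The points $u_k$ are also bounded, because

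$$
\|u_k-w_k\|^2\le\varphi_k(u_k)\le\varphi_k(\bar w)=\|\bar w-w_k\|^2 .
$$

Lemma 1 therefore gives $\kappa>0$ with $\Phi(u_k)\ge\kappa\operatorname{dist}^2(u_k,\Omega_{\rm D})$ for all $k$. By the triangle and Cauchy–Schwarz inequalities,

$$
D_k^2\le\Big(\sqrt{\Phi(u_k)/\kappa}+\|u_k-w_k\|\Big)^2\le\Big(\frac1{2\kappa r_k}+1\Big)\Delta_k .
$$

Insert this into (10) at the point $w_k^\star=\Pi_{\Omega_{\rm D}}(w_k)$ to get

$$
D_{k+1}^2\le\|w_{k+1}-w_k^\star\|^2\le\frac{D_k^2}{1+2\kappa r_k}+e_k^2. \tag{11}
$$

Let $s_k=\|w_{k+1}-w_k\|$. By (11) and (B),

$$
s_k\le D_k+\|w_{k+1}-w_k^\star\|\le2D_k+\delta_ks_k .
$$

From now on, take $k$ large enough that $\delta_k\le1/2$. Then $s_k\le4D_k$ and $e_k\le4\delta_kD_k$, so (11) gives $D_{k+1}\le\mu_kD_k$. Since $\inf_kr_k>0$ and $\delta_k\to0$, we have $\limsup_k\mu_k<1$.

**2. Residuals.** By (8), $\|\mathcal A(X_{k+1})-b\|\le s_k/r_k$. Since $\Pi_{\mathbb S^n_+}(Y)\succeq Y$ for every $Y$, (8) also gives $X_{k+1}+(Z_{k+1}-Z_k)/r_k\succeq0$. Hence $\operatorname{dist}(X_{k+1},\mathbb S^n_+)\le s_k/r_k$. Finally, (4), (9) and $e_k\le s_k\le2B$ give

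$$
2r_k\big(\langle C,X_{k+1}\rangle-p^\star\big)\le e_k^2+\|w_k\|^2-\|w_{k+1}\|^2\le4Bs_k .
$$

As $s_k\le4D_k$, part (a) follows with $c=8B$.

**3. Primal iterates.** Fix $\rho$ and $\gamma$ as in Theorem 1, and let $d_k=\operatorname{dist}(X_{k+1},\Omega_{\rm P})$. Theorem 1(b) and the residual bounds give

$$
\kappa'\min\{d_k^2,d_k\}\le F_{\rm P}(X_{k+1})\le(c+4\rho+4\gamma)\frac{D_k}{r_k}\longrightarrow0 .
$$

For large $k$ we thus have $d_k\le1$, and the minimum equals $d_k^2$. Part (b) follows with $\tau=(c+4\rho+4\gamma)/\kappa'$. ∎

**Remark 2 (Rates).** The factor $\mu_k$ has the same type of dependence on $r_k$ as in the PPM analysis, and $\mu_k\to0$ if $r_k\to\infty$. Since $s_k\le4D_k$ decays geometrically, the whole sequence $w_k$ converges R-linearly to a point of $\Omega_{\rm D}$.

**Remark 3 (Comparison of the proofs).** The table lists the ingredients of [1] and their replacements.

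| Ingredient in [1] | Replacement |
|---|---|
| Inverse subdifferential of the eigenvalue penalty, and a separate growth proof for that penalty | The shift $X+\nu(X)I$ |
| Block estimates for the distance to a face, then bounded linear regularity | One projection and one average (Lemma 1) |
| Moreau envelope identity [14], ALM–PPM error estimate [10], convergence and rate theorems for the inexact PPM, step length lemma [13] | One trial point (Lemma 2) and Step 1 above |
| Boundedness of the primal iterates through a level set theorem | Convexity of $F_{\rm P}$ along a segment |

The second row could instead be handled by quoting the error bounds in [2, 4, 6]. That would move its proof elsewhere and leave the PPM analysis in place. The proof above uses none of these results.

## 5 Conclusion

The growth and convergence theorems of [1] follow from two constructions based on one strictly complementary solution. Averaging with that solution turns a small residual into a nearby optimal point. Perturbing it gives a trial point that certifies the progress of each ALM step. Only the first construction uses the range condition (1) or any special property of the semidefinite cone.

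## Appendix A: The ALM for the dual program (D)

The same argument gives the companion result in [1, Appendix E.3]. Now $y$ is the decision variable and $X$ is the multiplier. The augmented Lagrangian is

$$
L_r(y,X)=-\langle b,y\rangle+\frac{\|\Pi_{\mathbb S^n_+}(X-r(C-\mathcal A^*(y)))\|^2-\|X\|^2}{2r}.
$$

At step $k$, the method chooses an approximate minimizer $y_{k+1}$ of $L_{r_k}(\cdot,X_k)$ and sets

$$
Z_{k+1}=C-\mathcal A^*(y_{k+1}),\qquad X_{k+1}=\Pi_{\mathbb S^n_+}(X_k-r_kZ_{k+1}).
$$

Criteria (A) and (B) refer to this subproblem, with step length $\|X_{k+1}-X_k\|$.

**Theorem A.1.** *Assume (A), (B) and Assumption 1, and write $D_k=\operatorname{dist}(X_k,\Omega_{\rm P})$. There are $\kappa,c,\tau>0$ such that, for all large $k$ and with $\mu_k$ as in Theorem 3,*

$$
D_{k+1}\le\mu_kD_k,\qquad\operatorname{dist}(Z_{k+1},\mathbb S^n_+)\le\frac{4D_k}{r_k},\qquad d^\star-\langle b,y_{k+1}\rangle\le\frac{cD_k}{r_k}.
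$$

*If $\Omega_{\rm D}$ is bounded, then also $\operatorname{dist}^2((y_{k+1},Z_{k+1}),\Omega_{\rm D})\le\tau D_k/r_k$.*

*Proof.* The method has the form of Sections 2.2 and 4.1, with objective $-\langle b,y\rangle$, optimal value $-d^\star$, cone $\mathcal K=\mathbb S^n_+$ and $G(y)=\mathcal A^*(y)-C$. Formula (6) holds by the same completion of the square. By (2a), the Lagrangian $L_0(y,X)=-\langle b,y\rangle+\langle X,G(y)\rangle$ satisfies

$$
-d^\star-L_0(y,X)=\langle\bar Z,X\rangle+\langle\bar y-y,\mathcal A(X)-b\rangle,
$$

which takes the place of (3).

Lemma 2 used only (3) and (6). It therefore holds with

$$
\Phi(X)=\langle\bar Z,X\rangle+\|\mathcal A(X)-b\|^2
$$

and the trial point $\hat y=\bar y-2(\mathcal A(u_k)-b)$. On $\mathbb S^n_+$, this $\Phi$ is the right-hand side of (7) for $\Omega_{\rm P}$. Step 1 in the proof of Theorem 3 now gives the contraction and $\|X_{k+1}-X_k\|\le4D_k$.

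Step 2 gives the two residual bounds, using $Z_{k+1}+(X_{k+1}-X_k)/r_k\succeq0$. Since $R(y_{k+1},Z_{k+1})=0$, it follows that $F_{\rm D}(y_{k+1},Z_{k+1})\le(c+4\rho)D_k/r_k$. Step 3, with Theorem 2 in place of Theorem 1, gives the last assertion. ∎
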